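# The Price of Dependence in Bayesian Optimization with Knowledge Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian optimization (BO) of a target $f=g+\delta$, where $g$ is a source function and the difference $\delta$ is a Gaussian process (GP) with information gain $\gamma$. Lin et al. (2025) assume that $g$ and $\delta$ are independent and obtain regret $\tilde O(\sqrt{T\gamma})$ over $T$ evaluations once the source is well estimated. We prove that without independence the optimal worst-case regret is
$$\tilde\Theta\big(\min\{\gamma\sqrt T,\ \gamma^{1/3}T^{2/3}\}\big).$$
The lower bound applies to every algorithm, even though the prior on $\delta$ is exactly right, the source is fully revealed, and the joint law is known. When $g$ and $\delta$ have mutual information $J$, regret $\tilde O(\sqrt{T\gamma(1+J)})$ is attainable, and the exponent of $J$ is optimal. When the source must also be a GP, we prove a lower bound of order $\min\{\gamma^{3/4}\sqrt T,\gamma^{1/3}T^{2/3}\}$, up to logarithms. Consequently, the classical $\sqrt{T\gamma}$ guarantee does not extend from Gaussian to sub-Gaussian priors.

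## 1 INTRODUCTION

Training a model or testing a compound can take days, so practitioners begin with what they know about a related task. That knowledge may be a surrogate function or a shortlist of promising configurations. Lin et al. (2025) give this practice a guarantee. With $N$ evaluations of the source $g$, their regret bound for the DeltaBO algorithm is $\tilde O(\sqrt{T(T\gamma_{g,N}/N+\gamma_{\delta,T})})$. For an exactly known source it becomes $\tilde O(\sqrt{T\gamma_{\delta,T}})$, so only the difference has to be learned.

Their central hypothesis is that $g$ and $\delta$ are independent. However, sources are chosen by people who know something about the target. One might expect this to stop mattering once $g$ is known, since subtracting $g$ from an observation leaves an unbiased measurement of a correctly specified GP. This raises the question: *can any algorithm keep the guarantee without independence?*

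We show that none can, and we determine the worst-case loss up to logarithms. The source decides which points are worth evaluating, and $\delta$ need not behave like a GP on the points it selects.

**Table 1.** Regret with an exactly known source and $\gamma_{\delta,T}\le\gamma$, omitting logarithms.

| Relation between $g$ and $\delta$ | Upper bound | Lower bound proved here |
|---|---|---|
| Independent (Lin et al., 2025) | $\sqrt{T\gamma}$ | n/a |
| Mutual information at most $J$ | $\sqrt{T\gamma(1+J)}$ | exponent of $J$ is optimal |
| Arbitrary | $\min\{\gamma\sqrt T,\gamma^{1/3}T^{2/3}\}$ | matching |
| Arbitrary, with $g$ also a GP | as above | $\min\{\gamma^{3/4}\sqrt T,\gamma^{1/3}T^{2/3}\}$ |

**Contributions.**

- We find the optimal regret under arbitrary dependence. DeltaBO with wider confidence intervals attains it for $\gamma\le T^{1/4}$, and explore-then-commit attains it for larger $\gamma$.
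- We find the optimal exponent with which mutual information enters the regret.
- We prove a polynomial loss when independence is the only hypothesis removed from the model of Lin et al. This bound is tight for $\gamma\ge T^{2/5}$.

**Technical novelties.**

- We select points by rejection sampling so that a weak component of $\delta$ exactly cancels the information its main component carries about the optimum. The law of $\delta$ remains exactly Gaussian.
- A tensor construction spreads this cancellation over $L$ levels. About $M^{1+1/L}$ bits of selection then multiply the regret by $\sqrt M$.
- One Metropolis step expresses the reward for being selected as a sum of two GPs.

**Notations.** We write $[n]=\{1,\dots,n\}$, $e_j$ for standard basis vectors, and $\varphi$ for the standard normal density. Tildes hide powers of $\log(T|\mathcal D|)$, where $\mathcal D$ is the decision set. The term $o(1)$ refers to $\gamma\to\infty$ with $L$ fixed, uniformly over the other parameters and over algorithms.

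## 2 RELATED WORK

**Knowledge transfer.** Practical methods include multi-task GPs (Swersky et al., 2013) and search spaces learned from earlier tasks (Perrone et al., 2019). Poloczek et al. (2017) use additive GP discrepancies, and Shilton et al. (2017) prove regret bounds for transfer. The closest work is Lin et al. (2025), who assume independence and prove no lower bound.

**Regret and information gain.** The rate $\tilde O(\sqrt{T\gamma})$ holds for GP priors (Srinivas et al., 2010) and for balls in a reproducing kernel Hilbert space (Valko et al., 2013). In the latter setting, Ma and Scarlett (2026) prove a nearly matching lower bound for general kernels. The larger rate $\gamma\sqrt T$ is familiar from frequentist analyses of GP-UCB (Chowdhury and Gopalan, 2017), where other algorithms avoid it. In our setting it is necessary.

**Misspecification and selection.** Du et al. (2020) and Lattimore et al. (2020) use nearly orthogonal features to show that a uniform model error can be amplified by the square root of the dimension. We borrow their geometry. Bogunovic and Krause (2021) and Maran and Szepesvári (2026) study the kernel version. In those works an adversary chooses the model error. Here there is no model error, so the effect must be produced by selection while preserving the Gaussian law.

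Several of our tools are standard. Lemma 1 resembles the rejection kernels of Brennan et al. (2018), and our testing argument follows Auer et al. (2002). Informative but costly actions also produce a $T^{2/3}$ rate in Hao et al. (2020). Our upper bounds adapt the enlarged intervals of Bogunovic and Krause (2021) and the selection-bias argument of Russo and Zou (2016). The main contribution is the lower bounds.

## 3 PRELIMINARIES

### 3.1 Bayesian Optimization

Let $\mathcal D$ be finite. In round $t\le T$, an algorithm selects $x_t\in\mathcal D$ and observes $y_t=f(x_t)+\varepsilon_t$. The noises are i.i.d. $\mathcal N(0,1)$ and independent of $(g,\delta)$. The regret is
$$R_T=\sum_{t=1}^T\big(\max f-f(x_t)\big).$$
The information gain of the kernel $k_\delta$ is
$$\gamma_{\delta,t}=\max_{x_1,\dots,x_t}\tfrac12\log\det\big(I+[k_\delta(x_a,x_b)]_{a,b\le t}\big),$$
with repetitions allowed. It is subadditive in the kernel. By concavity, a kernel of rank at most $d$ and diagonal at most $v$ has information gain at most
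$$\tfrac d2\log(1+tv/d)\le tv/2.\tag{1}$$

### 3.2 Algorithms

Let $\mu_t$ and $\sigma_t^2$ be the usual GP regression mean and variance, computed with kernel $k_\delta$ from the residuals $y_s-g(x_s)$, $s\le t$. With an exactly known source, the DeltaBO rule is
$$x_t\in\arg\max_x\ g(x)+\mu_{t-1}(x)+\sqrt\beta\,\sigma_{t-1}(x).$$
*Explore-then-commit* queries a maximizer of $\sigma_{t-1}$ in each of the first $T_0$ rounds, breaking ties in a fixed order. It then plays a maximizer of $g+\mu_{T_0}$.

### 3.3 Problem Setup

**Assumption 1 (Additive model with arbitrary dependence).** *We have $f=g+\delta$, where $\delta\sim\mathcal{GP}(0,k_\delta)$ and $k_\delta(x,x)\le1$. The source satisfies $\Pr(|g(x)|>t)\le2e^{-t^2/2}$ for all $x$ and $t>0$.*

The tail condition covers sources bounded by one and centered GPs with variances at most one. An *instance* consists of $\mathcal D$ and a joint law of $(g,\delta)$.

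Algorithms know the instance and see all of $g$ before round 1. They can therefore simulate any number of source evaluations, so our lower bounds hold for every $N$. Our upper bounds are stated for the exact source.

## 4 THE SHORTLIST CONSTRUCTION

We first describe the idea, ignoring logarithms. Take $\gamma^2$ unit vectors in $\mathbb R^\gamma$ with inner products of order $\gamma^{-1/2}$. A linear function with a peak of height $\Delta$ at one vector has values of order $\Delta/\sqrt\gamma$ at the others. These values are what allow an algorithm to locate the peak quickly.

Now add an independent Gaussian of variance $\gamma/T$ at each point. By (1), this costs little information gain. When $\Delta=\gamma/\sqrt T$, the added variables are as large as the off-peak values, so we can select half the points in a way that cancels those values. The source rewards the selected points. What remains is an unstructured bandit with about $\gamma^2$ arms and gap $\gamma/\sqrt T$.

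**Parameters.** Fix an integer $L\ge1$. Let $\gamma$ be large, and let $T$ and $M$ satisfy
$$1\le M\le\min\{\gamma^{1/L},(T/\gamma)^{1/3}\}.\tag{2}$$
Set $\lambda=4\sqrt{\log\gamma}$ and $\alpha=\lambda^{-3}M^{-1/2}$. The dimensions are
$$q=\lceil\lambda^8M\rceil,\quad p=\lceil4\lambda^6M^{1+1/L}\rceil,\quad n=\lceil\gamma/M^L\rceil,\quad m=\lceil(8\lambda)^4/\log\gamma\rceil,$$
and the amplitudes are
$$\Delta=\lambda^{-6}\sqrt{\gamma M/T},\qquad r=\Delta/(8\lambda),\qquad\tau=2\lambda\alpha\Delta.$$
Let $\mathcal I=[n]\times[p]^L$ and $\mathcal D=\mathcal I\times\{\pm1\}^m$. For large $\gamma$ and an absolute constant $C_0$,
$$\gamma\le|\mathcal I|\le2(5\lambda^6)^L\gamma M\le\gamma^3,\quad|\mathcal D|\le\gamma^{C_0},\quad\Delta\le\lambda^{-6},\quad L\tau^2\le r^2.\tag{3}$$

**Features.** Fix unit vectors $b_1,\dots,b_p\in\mathbb R^q$ with $|\langle b_j,b_{j'}\rangle|\le\alpha$ for $j\ne j'$. They exist because normalized random sign vectors fail with probability at most $p^2e^{-\lambda^2/2}\le\gamma^{-2}$, by Hoeffding's inequality.

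For $i=(i_0,\dots,i_L)\in\mathcal I$ and $0\le l\le L$, put
$$\psi_l(i)=e_{i_0}\otimes\cdots\otimes e_{i_l}\otimes b_{i_{l+1}}\otimes\cdots\otimes b_{i_L}.$$
Define $k_\delta(x,x')=\langle\phi(x),\phi(x')\rangle$, where
$$\phi(i,s)=\big(r\,m^{-1/2}s\otimes\psi_0(i),\ \tau\psi_1(i),\dots,\tau\psi_L(i)\big).$$

**The source.** Draw $x_*=(h,s^*)$ uniformly from $\mathcal D$. For each $l\in[L]$, form $S_l\subseteq[p]$ by including $h_l$ and including every other index independently with probability $1/2$. The shortlist and the source are
$$S=[n]\times S_1\times\cdots\times S_L\times\{s^*\},\qquad g=\mathbf 1_S.$$

**The difference.** Independently draw a standard Gaussian vector $\xi=(\xi_0,\dots,\xi_L)$ in the feature space. Call $\delta^\circ=\langle\phi,\xi\rangle$ the *baseline*. We modify $\xi$ in two steps.

1. Put $\theta_0'=\xi_0+8\lambda\,m^{-1/2}s^*\otimes\psi_0(h)$. From $\theta_0'$ and fresh randomness, draw a standard Gaussian $\theta_0$ by a maximal coupling. Thus $\Pr(\theta_0\ne\theta_0')$ is the total variation distance between their laws.

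2. For $l\in[L]$, let $u_{l,j}$ be $\psi_l(h)$ with the factor $e_{h_l}$ replaced by $e_j$. These vectors are orthonormal in $j$. For $j\ne h_l$, set
$$Z^\circ_{l,j}=\langle u_{l,j},\xi_l\rangle,\qquad c_{l,j}=-\Delta\langle b_j,b_{h_l}\rangle/\tau.$$
Since $|c_{l,j}|\le1/(2\lambda)$, Lemma 1 gives a standard normal $Z_{l,j}$ that equals $Z^\circ_{l,j}+c_{l,j}$ whenever $j\in S_l$ and $|Z^\circ_{l,j}|\le\lambda$. Use fresh randomness for each $(l,j)$, and put
$$\theta_l=\xi_l+\sum_{j\ne h_l}(Z_{l,j}-Z^\circ_{l,j})\,u_{l,j}.$$

Finally, set $\delta=\langle\phi,\theta\rangle$ with $\theta=(\theta_0,\dots,\theta_L)$.

## 5 THEORETICAL ANALYSIS

### 5.1 Regret Analysis

**Theorem 1 (Lower bound).** *Fix $L\ge1$. For all sufficiently large $\gamma$ and all $T,M$ satisfying (2), the instance of Section 4 satisfies Assumption 1, and*
$$\gamma_{\delta,T}\le C_L\,\gamma\log^{4L+2}\gamma,\qquad\mathbf I(g;\delta)\le C_LM^{1+1/L}\log^3\gamma,$$
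*where $\mathbf I$ is mutual information and $C_L\ge1$ depends only on $L$. Every algorithm has, with probability $1-o(1)$,*
$$R_T\ge\frac{\sqrt{T\gamma M}}{4^7\log^3\gamma}.$$

The proof is in Appendix A. The remaining proofs are in Appendix B.

**Theorem 2 (Upper bounds).** *Let Assumption 1 hold, with $\gamma\ge\max\{1,\gamma_{\delta,T}\}$. Let $\rho\in(0,1)$ and $\Lambda=\log(6|\mathcal D|T/\rho)$. Each of the following holds with probability at least $1-\rho$.*

*(a) DeltaBO with $\beta=81\gamma\Lambda$ has $R_T\le39\gamma\sqrt{T\Lambda}$.*

*(b) If $\mathbf I(g;\delta)\le J$, DeltaBO with $\beta=4(J+\Lambda)/\rho$ has $R_T\le7\sqrt{T\gamma(J+\Lambda)/\rho}$.*

*(c) Explore-then-commit with $1\le T_0\le T$ has $R_T\le6\sqrt\Lambda\,\big(T_0+T\sqrt{\gamma_{\delta,T_0}/T_0}\big)$.*

Let $\mathfrak R(T,\gamma)$ be the supremum of the best attainable median regret, over instances satisfying Assumption 1 with $\gamma_{\delta,T}\le\gamma$ and $|\mathcal D|\le T^{C_0}$.

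**Corollary 1.** *For all sufficiently large $\gamma\le T$,*
$$\mathfrak R(T,\gamma)=\tilde\Theta\big(\min\{\gamma\sqrt T,\ \gamma^{1/3}T^{2/3}\}\big).$$

**Corollary 2.** *Suppose that median regret $\tilde O\big((1+\mathbf I(g;\delta))^c\sqrt{T(1+\gamma_{\delta,T})}\big)$ is attainable on every instance satisfying Assumption 1. Then $c\ge1/2$.*

*Remark.* At $\gamma=T^{1/4}$, dependence raises the regret from at most $\tilde O(T^{5/8})$ to $\tilde\Theta(T^{3/4})$. No amount of source data removes this loss.

### 5.2 Gaussian Sources

The source in Theorem 1 is binary. The next result keeps both Gaussian marginals of Lin et al.'s model.

**Theorem 3.** *For all sufficiently large $\gamma\le T$, there is an instance with $|\mathcal D|\le\gamma^{C_0}$ in which $g$ and $\delta$ are each centered GPs with variances at most one, $\operatorname{rank}k_g=\tilde O(\gamma)$, and $\gamma_{\delta,T}=\tilde O(\gamma)$. On this instance every algorithm has, with probability $1-o(1)$,*
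$$R_T=\tilde\Omega\big(\min\{\gamma^{3/4}\sqrt T,\ \gamma^{1/3}T^{2/3}\}\big).$$

This matches Theorem 2(c) when $\gamma\ge T^{2/5}$. It also has a consequence for BO without transfer.

**Corollary 3.** *The lower bound of Theorem 3 holds, with no source, for a known prior on $f$ satisfying $\mathbb Ee^{\langle w,f\rangle}\le e^{w^\top Kw/2}$ for all $w\in\mathbb R^{\mathcal D}$. Here $K$ is a kernel matrix with information gain $\tilde O(\gamma)$ at time $T$.*

*Remark.* Zero correlation cannot replace independence. Multiplying $g$ in Theorem 3 by an independent fair sign preserves its law and makes it uncorrelated with $\delta$. The lower bound then holds with probability at least $1/2-o(1)$. A known *jointly* Gaussian law does suffice: the conditional covariance of $\delta$ given $g$ is then at most $k_\delta$, so GP-UCB applies.

### 5.3 Kernels and Information Gain

**Proposition 1.**

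*(a) **Linear kernel.** The kernel in Theorem 1 is the linear kernel on a finite subset of a Euclidean unit ball.*

*(b) **Squared exponential kernel.** Theorem 1 also holds with $k_\delta(x,x')=e^{-\|x-x'\|^2/2}$ on a finite Euclidean set, after adding $\gamma+\log(1+T)$ to the bound on $\gamma_{\delta,T}$.*

*(c) **Polynomial growth.** Fix $a\in[1/2,1)$. For large $T$, there is an instance with $\gamma_{\delta,t}\le t^a\operatorname{polylog}T$ for all $t\ge1$ on which every algorithm has $R_T=\tilde\Omega(T^{2/(3-a)})$ with probability $1-o(1)$. Explore-then-commit attains this rate whenever the growth condition holds.*

Under independence, the growth condition in (c) gives the smaller regret exponent $(1+a)/2$.

### 5.4 Guidelines for Practice

If a source is chosen from $B$ fixed candidates using knowledge of the target, then $\mathbf I(g;\delta)\le\log B$. Theorem 2(b) shows that a logarithmic increase of $\beta$ is enough.

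A source tailored more freely to the target should not be used to discard points permanently. For algorithms that query only the shortlist $S$, the proof of Theorem 1 needs only $M\le T/\gamma$ in place of $M^3\le T/\gamma$. With $L=1$ and $M=\gamma=\sqrt T$, they suffer regret $\tilde\Omega(T)$, although $S$ contains the optimum with high probability. Explore-then-commit achieves $\tilde O(T^{5/6})$ on the same instance.

## 6 CONCLUSION

Independence is what reduces learning the target to learning the difference at rate $\sqrt{T\gamma}$. Without it, the optimal worst-case rate is $\min\{\gamma\sqrt T,\gamma^{1/3}T^{2/3}\}$, even with an exact source.

Two gaps remain. For Gaussian sources with $\gamma<T^{2/5}$, our bounds do not match. Corollary 2 fixes the best uniform exponent of $J$, but not the regret at every triple $(T,\gamma,J)$. Our instances also depend on $T$ and have growing input dimension, so we make no claim about a fixed kernel in fixed dimension.

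## A Proof for Theorem 1

### A.1 Auxiliary Lemmas

**Lemma 1.** *Let $\lambda\ge1$ and $|c|\le1/(2\lambda)$. Let $Z^\circ\sim\mathcal N(0,1)$, and let $B$ be an independent fair bit. Using fresh randomness, one can construct $Z\sim\mathcal N(0,1)$ with $Z=Z^\circ+c$ on the event $\{B=1,\ |Z^\circ|\le\lambda\}$.*

*Proof.* On this event, $Z^\circ+c$ has sub-probability density
$$\nu(t)=\tfrac12\varphi(t-c)\mathbf 1\{|t-c|\le\lambda\}.$$
On its support, $\varphi(t-c)/\varphi(t)=e^{c(t-c)+c^2/2}\le e^{5/8}<2$. Hence $\nu\le\varphi$. Off the event, draw $Z$ from the density proportional to $\varphi-\nu$. ∎

**Lemma 2.** *The vector $\theta$ is standard Gaussian, and $\Pr(\theta_0\ne\theta_0')=o(1)$. Given $(S,\xi)$, the point $x_*$ is uniform on $S$.*

*Proof.* Condition on $(x_*,\xi_0)$. The pairs $(Z^\circ_{l,j},\mathbf 1\{j\in S_l\})$ with $j\ne h_l$ are independent of one another. They are also independent of the components of the $\xi_l$ orthogonal to the corresponding $u_{l,j}$. By Lemma 1, $(\theta_1,\dots,\theta_L)$ is conditionally standard Gaussian. It is therefore independent of $(x_*,\xi_0)$, and hence of $\theta_0$. This proves the first claim.

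Let $(h',s')$ be an independent copy of $x_*$, and put $\Gamma=\langle\psi_0(h),\psi_0(h')\rangle$. Then $|\Gamma|\le\alpha$ unless $h=h'$. The $\chi^2$-divergence of the Gaussian mixture $\theta_0'$ from the standard Gaussian satisfies
$$1+\chi^2=\mathbb E\exp\Big(\frac{(8\lambda)^2\langle s^*,s'\rangle\Gamma}{m}\Big)\le\mathbb E\exp\Big(\frac{(8\lambda)^4\Gamma^2}{2m}\Big)\le\gamma^{\alpha^2/2}+\frac{\sqrt\gamma}{|\mathcal I|}=1+o(1).$$
The total variation distance is therefore $o(1)$.

Finally, $\Pr(S_l=A,h_l=j)=p^{-1}2^{1-p}\mathbf 1\{j\in A\}$ is constant over $j\in A$. The pairs $(S_l,h_l)$ and the variables $h_0,s^*,\xi$ are mutually independent, which gives the last claim. ∎

Let $\mathcal E$ be the event that $\theta_0=\theta_0'$, all $|Z_{l,j}|$ and $|Z^\circ_{l,j}|$ are at most $\lambda$, and all $|S_l|\ge p/4$. By Lemma 2, Gaussian tails and Hoeffding's inequality,
$$\Pr(\mathcal E^c)\le o(1)+4Lp\gamma^{-8}+Le^{-p/8}=o(1).$$

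**Lemma 3.** *On $\mathcal E$,*
$$\delta(x)-\delta^\circ(x)=\Delta\mathbf 1\{x=x_*\}\qquad\text{for all }x\in S.\tag{4}$$
*There is also a deterministic function $H$ such that $|\delta(x)-\delta^\circ(x)|\le H(x,h)$ on $\mathcal E$ for all $x\in\mathcal D$. Whenever all $|S_l|\ge p/4$, it satisfies*
$$\mathbb E[H(x,h)^2\mid S]\le\Delta^2/\gamma\qquad\text{for all }x\in\mathcal D.\tag{5}$$

*Proof.* Let $x=(i,s^*)\in S$ and $P_l=\langle\psi_l(i),\psi_l(h)\rangle$. Level $0$ contributes $\Delta P_0$ to $\delta(x)-\delta^\circ(x)$. At level $l\ge1$, the vector $\psi_l(i)$ is orthogonal to $u_{l,j}$ unless $j=i_l$. There are two cases.

- If $i_l=h_l$, the contribution is zero, and $P_l=P_{l-1}$.
- If $i_l\ne h_l$, then $P_l=0$. Since $i_l\in S_l$, the contribution is $\tau c_{l,i_l}\langle\psi_l(i),u_{l,i_l}\rangle=-\Delta P_{l-1}$.

In both cases level $l$ contributes $\Delta(P_l-P_{l-1})$. The sum telescopes to $\Delta P_L=\Delta\mathbf 1\{i=h\}$, which is (4).

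For arbitrary $x=(i,s)$, the same expansion gives the bound
$$H(x,h)=\Delta|\langle\psi_0(i),\psi_0(h)\rangle|+2\lambda\tau\sum_{l=1}^L|\langle\psi_l(i),u_{l,i_l}\rangle|.$$
Each inner product is $\mathbf 1\{i_0=h_0\}$ times further factors: $L$ in the first term and $L-1$ in the others. Each such factor is $\mathbf 1\{i_{l'}=h_{l'}\}$ or $\langle b_{i_{l'}},b_{h_{l'}}\rangle$, for a distinct $l'\in[L]$.

Given $S$, these factors are independent, with mean squares at most $\alpha^2+4/p\le2\alpha^2$. Using Minkowski's inequality, $2\lambda\tau=4\lambda^2\alpha\Delta$ and $nM^L\ge\gamma$, we get
$$\mathbb E[H^2\mid S]^{1/2}\le(1+4L\lambda^2)\frac{\Delta(2\alpha^2)^{L/2}}{\sqrt n}\le(1+4L\lambda^2)\,2^{L/2}\lambda^{-3L}\frac{\Delta}{\sqrt\gamma}.$$
This proves (5) for large $\gamma$. ∎

The next lemma is stated so that it also applies to the variants in Appendix B.

**Lemma 4.** *Let $\omega$ be a random element that determines $S$ and given which $x_*$ is uniform on $S$. Suppose that $\omega$ determines the source shown to the algorithm and a function $f^\circ$, and that the target is $f=f^\circ+\delta-\delta^\circ$. Suppose also that, with probability $1-o(1)$,*
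$$f(x_*)-f(x)\ge\Delta/2\ \text{ for all }x\ne x_*,\qquad f(x_*)-f(x)\ge\lambda^{-5}\ \text{ for all }x\notin S.\tag{6}$$
*Then every algorithm has $R_T\ge T\Delta/4$ with probability $1-o(1)$.*

*Proof.* Include the algorithm's random seed in $\omega$. Put $U=\lceil\lambda^5T\Delta\rceil\le2\lambda^5T\Delta$. Stop the run after round $T$ or after the $U$-th query outside $S$, whichever comes first. For $x\in S$, let $A_x$ be the event that the stopped run queries $x$ more than $T/2$ times.

If $A_{x_*}$ fails, then either $U$ queries lie outside $S$ or at least $T/2$ queries miss $x_*$. Under (6), either case gives $R_T\ge T\Delta/4$. It remains to show that $\Pr(\mathcal E\cap A_{x_*})=o(1)$.

Fix $\omega$ and all variables of the construction, with $\mathcal E$ holding. Let $Q^\circ$ and $Q$ be the laws of the stopped run with targets $f^\circ$ and $f$, when the same source is shown in both. The chain rule and Lemma 3 give
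$$\mathrm{KL}(Q^\circ\|Q)\le\kappa:=\tfrac12\mathbb E_{Q^\circ}\Big[\Delta^2\,\#\{t:x_t=x_*\}+\sum_{t:\,x_t\notin S}H(x_t,h)^2\Big].$$
By Pinsker's inequality,
$$Q(A_{x_*})\le Q^\circ(A_{x_*})+\sqrt{\kappa/2}.$$

The right side depends only on $(\omega,h)$, and $Q^\circ$ depends only on $\omega$. Fix $\omega$ with all $|S_l|\ge p/4$, so that $|S|\ge n(p/4)^L\ge\gamma M$, and average over $h$. The events $A_x$ are disjoint, so $Q^\circ(A_{x_*})$ averages to at most $1/|S|$. By (5) and (2),
$$2\,\mathbb E[\kappa\mid\omega]\le\frac{T\Delta^2}{|S|}+\frac{U\Delta^2}{\gamma}\le\lambda^{-12}+2\lambda^{-13}\sqrt{\gamma M^3/T}=o(1).$$
Jensen's inequality finishes the proof. The term containing $M^3$ is absent for algorithms that never leave $S$. ∎

### A.2 Main Proof

**The model.** Lemma 2 and (3) give Assumption 1. The source takes at most $2^{Lp+m}$ values, so
$$\mathbf I(g;\delta)\le Lp+m=O(M^{1+1/L}\log^3\gamma).$$

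**The information gain.** Level $0$ has rank at most $d_0=mnq^L=O(\gamma\log^{4L+1}\gamma)$. The other levels together have rank at most $d_1=|\mathcal I|$. By (1),
$$\gamma_{\delta,t}\le\tfrac{d_0}2\log(1+tr^2/d_0)+\tfrac{d_1}2\log(1+tL\tau^2/d_1).\tag{7}$$
The stated bound follows from $Tr^2\le\gamma M\le\gamma^2$ and $TL\tau^2\le\gamma$.

**The regret.** Both $\delta$ and $\delta^\circ$ are centered GPs with variances at most $4r^2\le\lambda^{-14}/16$. The baseline is independent of $S$, and $|S|\le\gamma^3$. Therefore
$$\max_S|\delta^\circ|\le2\lambda r=\Delta/4,\qquad\max_{\mathcal D}|\delta|\le\lambda^{-5}/2,\tag{8}$$
except with probability at most $2\gamma^{-5}+2|\mathcal D|e^{-2\lambda^4}=o(1)$.

Since $f=\mathbf 1_S+\delta$, equations (4) and (8) imply (6). Apply Lemma 4 with $\omega=(S,\xi)$ and $f^\circ=\mathbf 1_S+\delta^\circ$. Finally, $T\Delta/4=\sqrt{T\gamma M}/(4^7\log^3\gamma)$. ∎

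## B Additional Proofs

### B.1 Proof of Theorem 2

Write $\delta=\langle\phi,\theta\rangle$, where $\phi$ is now any feature map for $k_\delta$ and $\theta$ is standard Gaussian. Put $V_t=I+\sum_{s\le t}\phi(x_s)\phi(x_s)^\top$, so that $\sigma_t(x)=\|\phi(x)\|_{V_t^{-1}}$. Every query sequence satisfies
$$\sum_{s\le t}\sigma_{s-1}^2(x_s)\le\frac{\sum_{s\le t}\log(1+\sigma_{s-1}^2(x_s))}{\log2}=\frac{\log\det V_t}{\log2}\le3\gamma_{\delta,t}.\tag{9}$$
Variances do not increase with $t$, so maximum-variance sampling gives
$$\max_x\sigma_t^2(x)\le3\gamma_{\delta,t}/t.\tag{10}$$
If $|\delta-\mu_t|\le\sqrt\beta\sigma_t+z$ on $\mathcal D$ for all $t<T$, the regret of DeltaBO in round $t$ is at most $2\sqrt\beta\sigma_{t-1}(x_t)+2z$. By (9) and Cauchy–Schwarz,
$$R_T\le2\sqrt{3\beta\gamma T}+2Tz.\tag{11}$$

**Part (a).** Consider $V_T$ for the deterministic maximum-variance sequence. Let $W$ be spanned by its eigenvectors with eigenvalue at least $2$. By (9) and (10), $\dim W\le3\gamma$ and $\operatorname{dist}(\phi(x),W)^2\le6\gamma/T$ for all $x$.

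Let $\theta_W$ be the projection of $\theta$ onto $W$, and put $\delta_\perp=\langle\phi,\theta-\theta_W\rangle$. Now let $V_t$ refer to the run of DeltaBO. Except with probability $(2+2|\mathcal D|)e^{-\Lambda}\le\rho$, we have
$$\|\theta_W\|\le\sqrt{3\gamma}+\sqrt{2\Lambda},\qquad\max|\delta_\perp|\le z:=\sqrt{12\gamma\Lambda/T},$$
$$\Big\|\sum_{s\le t}\phi(x_s)\varepsilon_s\Big\|_{V_t^{-1}}^2\le\log\det V_t+2\Lambda\quad\text{for all }t.$$
The first two are Gaussian tail bounds. The third is Theorem 1 of Abbasi-Yadkori et al. (2011), which gives this inequality with probability $1-e^{-\Lambda}$ for predictable features and conditionally $1$-sub-Gaussian noise. We include $(g,\theta)$ in the initial $\sigma$-field.

The regression error is
$$\mu_t(x)-\delta(x)=\phi(x)^\top V_t^{-1}\Big(-\theta_W+\sum_{s\le t}\phi(x_s)\big(\delta_\perp(x_s)+\varepsilon_s\big)\Big)-\delta_\perp(x).$$
For any reals $a_s$, we have $\|\sum_s a_s\phi(x_s)\|_{V_t^{-1}}\le\|a\|_2$. Hence the absolute error is at most
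$$\sigma_t(x)\big(\sqrt{3\gamma}+\sqrt{2\Lambda}+\sqrt{12\gamma\Lambda}+\sqrt{2\gamma+2\Lambda}\big)+z\le9\sqrt{\gamma\Lambda}\,\sigma_t(x)+z.$$
Now apply (11).

**Part (b).** Let
$$\zeta=\max_{0\le t<T,\ x}\frac{(\delta(x)-\mu_t(x))^2}{\sigma_t^2(x)},$$
with $0/0=0$, viewed as a function of $(g,\delta,\varepsilon)$. Under the product of their marginal laws, each nondegenerate ratio is $\chi^2_1$. The expectation of $e^{\zeta/4}$ under that law is thus at most $\sqrt2|\mathcal D|T$.

The true law has KL divergence $\mathbf I(g;\delta)$ from the product law. The Donsker–Varadhan inequality gives $\mathbb E\zeta\le4(J+\Lambda)$. By Markov's inequality, $\zeta\le\beta$ with probability at least $1-\rho$. Apply (11) with $z=0$.

**Part (c).** The exploration points are deterministic, so $\delta(x)-\mu_{T_0}(x)\sim\mathcal N(0,\sigma_{T_0}^2(x))$ under any dependence. By (10), except with probability $6|\mathcal D|e^{-\Lambda}\le\rho$,
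$$|g|,\,|\delta|\le\sqrt{2\Lambda},\qquad|\delta-\mu_{T_0}|\le\sqrt{6\Lambda\gamma_{\delta,T_0}/T_0}\quad\text{on }\mathcal D.$$
An exploration round costs at most $4\sqrt{2\Lambda}$. Each later round costs at most twice the last bound. ∎

### B.2 Proofs of Corollaries 1 and 2

For the upper bound in Corollary 1, use Theorem 2(a) and (c) with $\rho=1/4$ and $T_0=\lceil\gamma^{1/3}T^{2/3}\rceil$. For the lower bound, use Theorem 1 with $L=1$, with $\gamma'=\gamma/(C_1\log^6\gamma)$ in place of $\gamma$, and with $M=\min\{\gamma',(T/\gamma')^{1/3}\}$.

For Corollary 2, we may assume $c\ge0$. Fix $L$, and take $M=\gamma^{1/L}$ and $T=\lceil\gamma^4\rceil$. Theorem 1 forces $M^{1/2}\le M^{c(1+1/L)}\operatorname{polylog}\gamma$. Letting $\gamma\to\infty$ gives $c\ge L/(2L+2)$ for every $L$. ∎

### B.3 Proofs of Theorem 3 and Corollary 3

Use Section 4 with $L=1$ and $M=\min\{\sqrt\gamma,(T/\gamma)^{1/3}\}$, so that $p+m=\tilde O(\gamma)$.

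**Step 1. Encode the shortlist by signs.** Let $\eta\in\{\pm1\}^{p+m}$ consist of the signs $2\cdot\mathbf 1\{j\in S_1\}-1$, followed by $s^*$. The law of $S_1$ has density $2|S_1|/p$ relative to the uniform law on subsets. Hence $\eta$ is within total variation distance $1/(2\sqrt p)$ of uniform. From $\eta$ and fresh randomness, draw an exactly uniform $\eta'$ that equals $\eta$ with probability $1-o(1)$.

**Step 2. Take one Metropolis step.** Draw a fresh standard Gaussian $X\in\mathbb R^{p+m}$, and put $u=\lambda^{-3}$. Independently for each coordinate $j$, set $X'_j=X_j+u\eta'_j$ with probability
$$\min\{1,\varphi(X_j+u\eta'_j)/\varphi(X_j)\},$$
and set $X'_j=X_j$ otherwise. The proposals are symmetric and independent, so detailed balance shows that $X'$ is standard Gaussian. Given $(\eta',x_*)$, each coordinate is rejected with probability $\int(\varphi(t)-\varphi(t+u))_+\,dt\le u$.

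**Step 3. Define the instance.** Let $\Psi(i,s)=2\lambda^{-2}(e_{i_1},s)$. Take the source and the difference to be
$$\bar g=\langle\Psi,X'\rangle,\qquad\bar\delta=\delta-\langle\Psi,X\rangle.$$
Both are centered GPs, since $X$ is independent of $\delta$. Their variances are $o(1)$, because $m=O(\lambda^2)$. The kernel of $\Psi$ has rank at most $p+m$, so (1) gives the stated information gain.

**Step 4. Check the gaps.** The target is $f=\delta+\pi$, where $\pi=\langle\Psi,X'-X\rangle$. Each value $\pi(x)$ is a sum of $m+1$ terms, each at most $2\lambda^{-5}$.

With probability $1-o(1)$, we have $\eta'=\eta$ and all $m+1$ coordinates used by $x_*$ are accepted, since $(m+1)u=o(1)$. Then every term of $\pi(x_*)$ equals $2\lambda^{-5}$, so $x_*$ maximizes $\pi$. Every $x\notin S$ has at least one nonpositive term, so $\pi(x)\le\pi(x_*)-2\lambda^{-5}$.

Together with (4) and (8), this gives (6). The triple $(\eta',X,X')$ was generated from $S$ and fresh randomness. Lemma 4 therefore applies with $\omega=(S,\xi,\eta',X,X')$ and $f^\circ=\delta^\circ+\pi$, which proves Theorem 3.

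For Corollary 3, Cauchy–Schwarz gives
$$\mathbb Ee^{\langle w,f\rangle}\le\big(\mathbb Ee^{2\langle w,\bar g\rangle}\,\mathbb Ee^{2\langle w,\bar\delta\rangle}\big)^{1/2}=e^{w^\top Kw/2},\qquad K=2(K_{\bar g}+K_{\bar\delta}).$$
Subadditivity bounds the information gain of $K$. Theorem 3 applies in particular to algorithms that ignore the source. ∎

### B.4 Proof of Proposition 1

**Part (a).** The vectors $\phi(x)$ of Section 4 are distinct and have a common squared norm $R^2\le2r^2$. Identify $x$ with $\phi(x)$.

**Part (b).** By continuity, there is $v\in[1,2]$ with $ve^{-vR^2}=1$. At the points $\sqrt v\,\phi(x)$, the squared exponential kernel equals
$$e^{-vR^2}e^{vk_\delta}=v^{-1}+k_\delta+k',\qquad k'=\sum_{j\ge2}\frac{v^{j-1}k_\delta^{\,j}}{j!},$$
with powers taken pointwise. The kernel $k'$ is positive semidefinite, and its diagonal is at most $2R^4\le8r^4$.

Add the same fresh $\mathcal{GP}(0,k')$ and the same fresh $\mathcal N(0,1/v)$ constant to both $\delta$ and $\delta^\circ$, and include them in $\omega$. The constant does not change any gap. The remaining parts have variances at most $4r^2$, so they satisfy (8), and the proof in A.2 applies. By (1), the information gain grows by at most $\frac12\log(1+T)+4Tr^4$. Finally, $4Tr^4\le\gamma^2M^2/T\le\gamma$.

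**Part (c).** Take $L=1$, $M=T^{(1-a)/(3-a)}$ and $\gamma=(T/M)^a$. Then (2) holds, and $\sqrt{T\gamma M}=T^{2/(3-a)}$.

Apply $\log(1+x)\le x^a/a$ to (7), using $d_0=\tilde O(\gamma)$, $d_1=\tilde O(\gamma M)$, $r^2\le\gamma M/T$ and $\tau^2\le\gamma/T$. This gives
$$\gamma_{\delta,t}\le t^a\,\tilde O\big(\gamma M^aT^{-a}+\gamma M^{1-a}T^{-a}\big)=t^a\,\tilde O(1+M^{1-2a})=t^a\,\tilde O(1),$$
since $a\ge1/2$. Theorem 1 gives the lower bound, and Theorem 2(c) with $T_0=\lceil T^{2/(3-a)}\rceil$ gives the upper bound. ∎
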